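# One Drift Inequality Gives the Barrier Path: A Short Primal Proof for Stability-Annealed Smoothed Sign Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, smoothed sign descent with an exponentially annealed stability constant selects the minimizer of a Burg-type barrier under a margin constraint. Wang, Cao, Song, Bi, and Yu proved this through entropic mirror ascent on a dual problem. This paper gives a short primal proof of their full theorem, including both last-iterate limits and the $S_t^{-1/2}$ envelope. The ratio of the loss to the stability constant satisfies a one-step inequality containing a free comparison point. A strictly feasible point bounds the ratio, and the barrier minimizer then bounds the accumulated squared error of the update directions. The proof needs no dual problem, Lagrange multiplier, or KL divergence. It also extends to logistic loss, which the original work treated empirically.

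## 1. Introduction

The separator found by a sign-like method depends on how its stability constant compares with the vanishing gradient. Wang et al. (2026) identified this separator when the constant decays exponentially in cumulative stepsize. Their iteration is

$$
w_{t+1}=w_t+\eta_td_t,\qquad
d_t=\frac{-\nabla L(w_t)}{|\nabla L(w_t)|+\epsilon_t},\qquad
\epsilon_t=\epsilon_0e^{-\kappa S_t},
\tag{1}
$$

with $S_t=\sum_{s<t}\eta_s$ and coordinatewise operations. They showed that $w_t/S_t$ tends to the point with the smallest barrier value among those of margin at least $\kappa$.

We prove this by following the scalar $L(w_t)/\epsilon_t$. An upper bound on this ratio says that $w_t/S_t$ is nearly feasible. Its nonnegativity says that the directions $d_t$ cannot keep exceeding the optimal barrier value, because each excess is subtracted from the ratio. Strong convexity turns these two facts into convergence.

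This paper makes two contributions. First, it proves Theorem 1 of Wang et al. (2026) from elementary convexity, under the same hypotheses and with an explicit constant. Second, it shows that the same argument covers logistic loss. The first proof is complete in Sections 3 and 4 and does not depend on the extension in Section 5.

## 2. Related Work and Problem Setup

Gradient descent on separable data selects the Euclidean max-margin direction (Soudry et al. 2018), whereas Adam without a stability constant maximizes the $\ell_\infty$ margin under suitable stepsizes (Zhang, Zou, and Cao 2024). For a fixed positive constant, Wang and Klabjan (2024) give a mirror-descent account of smoothed sign descent in regression. Fan and Szepesvári (2026) quantify Adam's passage between the two geometries, using the ratio of a gradient proxy to the fixed constant.

Our method comes from constrained optimization. Testing a one-step inequality at both a strictly feasible point and an optimal point is the drift-plus-penalty method (Neely 2010, 2014). Nedić and Ozdaglar (2009) use strict feasibility similarly for dual subgradient methods, and Sinha and Vaze (2024) combine drift bounds with exponential potentials. For the last iterate we use a discrete form of the cubing argument in Tao's (1997) alternative to Barbălat's lemma; see also Farkas and Wegner (2016). We borrow these ideas but invoke none of the theorems.

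The closest work is Wang et al. (2026), which contains the only earlier proof we know. The theorem and the barrier program are theirs. We also retain their well-posedness argument, their rescaling of the individual losses, the quadratic bound on the exponential, and the final averaging step. What we replace is the dual analysis connecting these steps.

For signed examples $z_1,\dots,z_n\in\mathbb R^d$, write

$$
\gamma(v)=\min_i z_i^\top v,\qquad
\gamma_\infty=\max_{\|v\|_\infty\le1}\gamma(v),\qquad
G=\kappa+\max_i\|z_i\|_1 .
$$

An unmarked norm is Euclidean.

**Static assumptions.** Throughout, $0<\kappa<\gamma_\infty$. Slightly shrinking a maximizer in the definition of $\gamma_\infty$ gives a point, fixed from now on, with

$$
\tilde u\in(-1,1)^d,\qquad \delta:=\gamma(\tilde u)-\kappa\in(0,G].
\tag{2}
$$

**Dynamic assumptions.** The initial point $w_0$ and the constant $\epsilon_0>0$ are arbitrary. Except in Section 5, the loss is $L(w)=\sum_i a_ie^{-z_i^\top w}$, where $a_{\min}=\min_i a_i>0$. The stepsizes satisfy

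$$
0<\eta_t\le 1/G,\qquad S_t\to\infty,\qquad \sum_t\eta_t^2<\infty .
\tag{3}
$$

## 3. Barrier Geometry

### 3.1 Barrier Properties

On the open cube $(-1,1)^d$, let

$$
B(u)=\sum_j\bigl[-|u_j|-\log(1-|u_j|)\bigr],
\qquad\text{so that}\qquad
\nabla B(u)=\frac{u}{1-|u|}.
\tag{4}
$$

The function $B$ is nonnegative and tends to infinity at the boundary. Its gradient is the inverse of the $1$-Lipschitz map $g\mapsto g/(1+|g|)$. Since $x/(1-|x|)$ has derivative $(1-|x|)^{-2}\ge1$, all $u,v$ in the open cube satisfy

$$
B(v)\ge B(u)+\nabla B(u)^\top(v-u)+\tfrac12\|v-u\|^2 .
\tag{5}
$$

### 3.2 Well-posedness and First-Order Optimality

The limit will be

$$
u_\kappa=\arg\min\{B(u):u\in(-1,1)^d,\ \gamma(u)\ge\kappa\}.
\tag{6}
$$

**Proposition 1 (First-order optimality).** *Program (6) has a unique minimizer, and $\gamma(u_\kappa)=\kappa$. The vector $p=\nabla B(u_\kappa)$ satisfies*

$$
p^\top(v-u_\kappa)\ge0\qquad\text{for every }v\in\mathbb R^d\text{ with }\gamma(v)\ge\kappa .
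\tag{7}
$$

*Proof.* The feasible points with $B\le B(\tilde u)$ form a nonempty compact set, so a minimizer exists. It is unique by strict convexity. If $\gamma(v)\ge\kappa$, then $u_\kappa+\theta(v-u_\kappa)$ is feasible for small $\theta>0$, because the cube is open. Differentiating $B$ at $\theta=0$ gives (7). Finally, $u_\kappa\ne0$, so $p^\top u_\kappa>0$ by (4). Taking $v=\kappa u_\kappa/\gamma(u_\kappa)$ in (7) therefore gives $\gamma(u_\kappa)\le\kappa$. ∎

## 4. One Drift Inequality Gives the Path

**Theorem 1 (Smoothed-sign convergence; Wang et al. 2026).** *Under the assumptions of Section 2, the iterates (1) satisfy*

$$
\frac{w_t}{S_t}\to u_\kappa,\qquad
d_t\to u_\kappa,\qquad
e^{\kappa S_t}\bigl(-\nabla L(w_t)\bigr)\to q_\kappa:=\epsilon_0\frac{u_\kappa}{1-|u_\kappa|}.
\tag{8}
$$

*There is a finite constant $C$ such that, for every $t\ge1$,*

$$
\Bigl\|\frac{w_t}{S_t}-u_\kappa\Bigr\|\le\frac{\|w_0\|}{S_t}+\sqrt{\frac{C}{S_t}} .
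\tag{9}
$$

*The margin error $|\gamma(w_t/S_t)-\kappa|$ is at most $\max_i\|z_i\|$ times the right side of (9).*

The original statement writes $C$ as a product $C_\Phi C_D$. An explicit value appears in (15).

*Proof.* Put $m_{i,t}=a_ie^{-z_i^\top w_t}/\epsilon_t$ and

$$
M_t=\frac{L(w_t)}{\epsilon_t}=\sum_i m_{i,t},\qquad
g_t=\frac{-\nabla L(w_t)}{\epsilon_t}=\sum_i m_{i,t}z_i .
$$

Let $\beta_t=G^2\eta_t^2$ and $A=\sum_t\beta_t<\infty$. One update multiplies $m_{i,t}$ by $e^x$, where $x=\eta_t(\kappa-z_i^\top d_t)$ and $|x|\le G\eta_t\le1$. On this range $e^x\le1+x+x^2$, so

$$
M_{t+1}\le(1+\kappa\eta_t+G^2\eta_t^2)M_t-\eta_t\,g_t^\top d_t .
\tag{10}
$$

Since $d_t=g_t/(1+|g_t|)$, we have $g_t=\nabla B(d_t)$. For any $v$ in the open cube, convexity gives $g_t^\top d_t\ge g_t^\top v+B(d_t)-B(v)$. Also $g_t^\top v\ge\gamma(v)M_t$. Substituting into (10) yields the drift inequality

$$
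\boxed{\;M_{t+1}\le\bigl[1+\beta_t-\eta_t(\gamma(v)-\kappa)\bigr]M_t+\eta_t\bigl[B(v)-B(d_t)\bigr].\;}
\tag{11}
$$

**Step 1: compare with $\tilde u$.** Take $v=\tilde u$, discard $-B(d_t)\le0$, and set $R=B(\tilde u)/\delta$. As $\delta\eta_t\le1$,

$$
M_{t+1}\le(1-\delta\eta_t)M_t+\delta\eta_tR+\beta_tM_t\le(1+\beta_t)\max\{M_t,R\}.
$$

By induction,

$$
M_t\le\bar M:=e^A\max\{M_0,R\}.
\tag{12}
$$

Hence $a_{\min}e^{-\gamma(w_t)}\le L(w_t)\le\epsilon_0\bar Me^{-\kappa S_t}$. With $c=\kappa^{-1}\log(1+\epsilon_0\bar M/a_{\min})>0$, this gives

$$
\gamma(w_t+cu_\kappa)\ge\gamma(w_t)+c\kappa\ge\kappa S_t .
\tag{13}
$$

**Step 2: compare with $u_\kappa$.** Let $r_t=\|d_t-u_\kappa\|$. By (5), followed by (11) with $v=u_\kappa$,

$$
\tfrac12\eta_tr_t^2+\eta_t\,p^\top(d_t-u_\kappa)
\le\eta_t\bigl[B(d_t)-B(u_\kappa)\bigr]
\le M_t-M_{t+1}+\beta_tM_t .
$$

Since $\eta_td_t=w_{t+1}-w_t$, summation gives

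$$
\tfrac12\sum_{s<t}\eta_sr_s^2
\le M_0-M_t+\sum_{s<t}\beta_sM_s-p^\top(w_t-w_0-S_tu_\kappa).
\tag{14}
$$

By (13), we may apply (7) to $v=(w_t+cu_\kappa)/S_t$. This gives $p^\top(w_t-S_tu_\kappa)\ge-c\,p^\top u_\kappa$. Therefore

$$
\sum_{s=0}^\infty\eta_sr_s^2\le C:=2\bigl[M_0+A\bar M+p^\top(w_0+cu_\kappa)\bigr].
\tag{15}
$$

Cauchy–Schwarz now gives

$$
\|w_t-w_0-S_tu_\kappa\|\le\sum_{s<t}\eta_sr_s\le\sqrt{CS_t},
$$

which proves (9) and the first limit in (8). The margin bound follows because $\gamma(u_\kappa)=\kappa$ and $\gamma$ is $\max_i\|z_i\|$-Lipschitz.

**Step 3: the last iterate.** Using $|e^x-1|\le2|x|$ for $|x|\le1$ and $\|z_i\|\le G$, we get

$$
r_{t+1}-r_t\le\|d_{t+1}-d_t\|\le\|g_{t+1}-g_t\|\le K\eta_t,\qquad K=2G^2\bar M .
\tag{16}
$$

Cubing $r_{t+1}\le r_t+K\eta_t$ gives

$$
r_{t+1}^3\le r_t^3+\xi_t,\qquad
\xi_t=3K\eta_tr_t^2+K^2\eta_t^2(3r_t+K\eta_t).
$$

The sequence $\xi_t$ is summable by (3), (15), and $r_t\le2\sqrt d$. For every $s$,

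$$
\limsup_{t\to\infty}r_t^3\le r_s^3+\sum_{k\ge s}\xi_k .
$$

Because $S_t\to\infty$, (15) forces $r_s\to0$ along a subsequence. The right side vanishes along that subsequence, so $d_t\to u_\kappa$. Finally, continuity of $\nabla B$ gives

$$
e^{\kappa S_t}\bigl(-\nabla L(w_t)\bigr)=\epsilon_0\nabla B(d_t)\to\epsilon_0\nabla B(u_\kappa)=q_\kappa .\qquad∎
$$

**Comparison with the dual proof.** The table records what becomes of each part of the original argument.

| Task | Wang et al. (2026) | This proof |
|---|---|---|
| Describe the target | KKT multipliers, Fenchel conjugate, strong duality | Directional derivative (7) |
| Control one step | Mirror-ascent form and KL identity | Scalar inequality (11) |
| Bound the rescaled loss | Mass–KL inequality and discrete Gronwall | (11) at $\tilde u$ |
| Control the directions | Dual-gap decomposition and two-sided curvature bounds on a compact box | (11) at $u_\kappa$, with (5) and (7) |
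| Reach the last iterate | Spike-exclusion lemma | Cubing (16) |

The two arguments meet at (14). The original dual variables are $\lambda_{i,t}=\epsilon_0m_{i,t}$. By complementary slackness, their KL distance $V_t\ge0$ from a dual optimizer satisfies

$$
V_0-V_t=\epsilon_0\bigl[M_0-M_t-p^\top(w_t-w_0-S_tu_\kappa)\bigr].
$$

The dual proof needs $V_t$ in order to bound $M_t$. Bounding $M_t$ first, by strict feasibility, removes that need.

This identity also shows that (14) loses nothing quantitatively. It bounds $\sum_s\eta_sr_s^2$ by $(2/\epsilon_0)(V_0+A\sup_s\|\lambda_s\|_1)$. The constants in Appendix C of Wang et al. satisfy $C_\Phi\ge2/\epsilon_0$ and $C_D\ge V_0+A\sup_s\|\lambda_s\|_1$, so (9) also holds with their particular product. The proof above does not use this comparison.

## 5. Logistic Loss as a Further Case

The proof uses the exact form of the exponential loss only to obtain (11), (13), and (16), and it allows any summable nonnegative sequence $\beta_t$. This leaves room for logistic loss.

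**Theorem 2 (Logistic convergence).** *Theorem 1 holds, with another finite constant $C$, for $L(w)=\sum_i a_i\ell(z_i^\top w)$ with $\ell(x)=\log(1+e^{-x})$.*

*Proof.* Let $\sigma=-\ell'=1-e^{-\ell}$ and $\rho=\sigma/\ell$. Then

$$
1-\sigma\le\rho\le1,\qquad
\ell(x+h)\le\ell(x)e^{-\rho(x)h},\qquad
|(\log\sigma)'|\le1 .
\tag{17}
$$

The first statement is $ye^{-y}\le1-e^{-y}\le y$ at $y=\ell(x)$. For the second, both $(1-e^{-y})/y$ and $\ell$ are decreasing, so $(\log\ell)'=-\rho$ is decreasing and $\log\ell$ is concave. The third follows from $\sigma(x)=1/(1+e^x)$.

Keep $M_t=L(w_t)/\epsilon_t$ and $g_t=-\nabla L(w_t)/\epsilon_t$, and set

$$
m_{i,t}=\frac{a_i\ell(z_i^\top w_t)}{\epsilon_t},\qquad
\rho_{i,t}=\rho(z_i^\top w_t),\qquad
N_t=\sum_i a_i\sigma(z_i^\top w_t).
$$

Here $N_t$ is the gradient proxy used by Zhang, Zou, and Cao (2024). We have $g_t=\sum_i\rho_{i,t}m_{i,t}z_i=\nabla B(d_t)$.

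*Summability.* Convexity gives $\epsilon_tg_t^\top d_t\ge\epsilon_t[g_t^\top u_\kappa-B(u_\kappa)]\ge\kappa N_t-\epsilon_tB(u_\kappa)$. By (17), $e^x\le1+x+x^2$, and $\ell\rho^2\le\sigma$,

$$
\begin{aligned}
L(w_{t+1})&\le L(w_t)-\eta_t\epsilon_tg_t^\top d_t+G^2\eta_t^2N_t\\
&\le L(w_t)-\eta_t(\kappa-G^2\eta_t)N_t+\eta_t\epsilon_tB(u_\kappa).
\end{aligned}
$$

Since $\kappa\eta_t\le1$, we have $\sum_t\eta_t\epsilon_t\le e\,\epsilon_0\int_0^\infty e^{-\kappa s}\,ds<\infty$. Eventually $G^2\eta_t\le\kappa/2$. Summing from that time and using $L\ge0$ gives $\sum_t\eta_tN_t<\infty$.

*The drift inequality.* By (17), $m_{i,t+1}\le m_{i,t}\exp(\eta_t(\kappa-\rho_{i,t}z_i^\top d_t))$, so (10) still holds. For $v\in\{\tilde u,u_\kappa\}$, the bounds $\rho_{i,t}\ge1-N_t/a_{\min}$ and $0<\gamma(v)\le G$ give

$$
g_t^\top v\ge\bigl(\gamma(v)-GN_t/a_{\min}\bigr)M_t .
$$

Thus (11) holds at both points with the summable sequence $\beta_t=G^2\eta_t^2+G\eta_tN_t/a_{\min}$. Bound (12) follows with the new value of $A=\sum_t\beta_t$.

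*The margin.* Put $b=\epsilon_0\bar M/a_{\min}$ and $y=\ell(\gamma(w_t))$. Then $y\le be^{-\kappa S_t}$, and

$$
e^{-\gamma(w_t)}=e^y-1\le ye^y\le e^{2b-\kappa S_t}.
$$

So (13) holds with $c=2b/\kappa$.

*The increments.* The coefficients $a_i\sigma(z_i^\top w_t)/\epsilon_t$ of $g_t$ sum to at most $\bar M$. By (17), each of their logarithms changes by at most $G\eta_t$ in one step. This gives (16), and Steps 2 and 3 now apply unchanged. ∎

## 6. Limitations and Conclusions

The argument requires $0<\kappa<\gamma_\infty$, and its constant deteriorates as the slack $\delta$ vanishes. It does not address the critical rate or methods with momentum. We make no claim that the $S_t^{-1/2}$ envelope is sharp.

In the interior regime, the selection of $u_\kappa$ follows from how the loss compares with the stability constant. Strict feasibility keeps their ratio bounded, which enforces the margin. The ratio cannot become negative, which limits the accumulated barrier excess. Both facts come from inequality (11), for exponential and logistic loss alike.
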